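# QUALIFIED DC-CONSTRAINTS FOR COMPACT SEMIALGEBRAIC SETS: A CHARACTERIZATION WITH THREE AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a constraint $h_1-h_2\ge0$, with $h_1,h_2$ convex, qualified if the subdifferentials of $h_1$ and $h_2$ stay a fixed distance apart at the infeasible points near the feasible set. Let $F\subset\mathbb R^n$ be compact and semialgebraic, or definable in an o-minimal structure. We prove that $F\times\{0\}\subset\mathbb R^{n+3}$ is described by a qualified constraint if and only if $F$ is linearly locally contractible. The same condition decides whether $F\times\{0\}$ is the set of minimizers of a $C^{1,1}$ function satisfying the Polyak–Łojasiewicz inequality near it. The auxiliary variables are unnecessary if $n\le3$ or $\dim F\le n-6$, but cannot be omitted in general for any $n\ge4$.

## 1. Introduction

Let $f_1,f_2,h_1,h_2$ be finite convex functions on $\mathbb R^n$. Our starting point is the problem

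$$(\mathcal P)\qquad \inf\{f_1(x)-f_2(x):x\in F\},\qquad F=\{x:h_1(x)-h_2(x)\ge0\}.$$

Laghdir [11] treats this problem, with vector-valued constraints, by adding a variable. In the scalar case his constraint becomes $h_2(x)\le y\le h_1(x)$. He then states a multiplier rule under a Slater condition on $h_1$ alone [11, Proposition 4.2].

That hypothesis is not enough. For $f_1(x)=x$, $f_2=0$, $h_1=-1$ and $h_2(x)=x^2-1$, the only feasible point is $0$, and the rule would give $0=1$. The fault here lies with the description of $F$, since the equivalent constraint $-|x|\ge0$ has multipliers. So we ask which sets can be given a well-behaved DC-constraint when one is free to rewrite the constraint and to add variables.

The qualification that we require is the following.

> (C.Q) There are $c>0$ and a neighborhood $U$ of $F$ such that $|x_1^*-x_2^*|\ge c$ whenever $x\in U\setminus F$, $x_1^*\in\partial h_1(x)$ and $x_2^*\in\partial h_2(x)$.

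It is a Mangasarian–Fromovitz condition for the relaxed constraints $h_1-h_2\ge-t$, uniform as $t\downarrow0$. It yields an exact penalty with no infeasible critical points near $F$, and it allows $F$ to have empty interior. With the Clarke subdifferential of $h_2-h_1$ in place of $\partial h_2-\partial h_1$, it defines the WDC sets of Pokorný and Rataj [16] (see also [6]).

Pokorný, Rataj and Zajíček [17] characterized locally WDC sets in the plane, and among Lipschitz domains and Lipschitz manifolds. We know of no published characterization covering singular semialgebraic sets in higher dimensions. A similar gap exists for the Polyak–Łojasiewicz inequality $|\nabla g|^2\ge\mu(g-\min g)$. For $C^2$ functions it forces the minimizers to form a manifold [19], while a nonsmooth version allows every closed set [7].

We answer both questions for compact sets $F\subset\mathbb R^n$ definable in an o-minimal structure, up to three auxiliary variables (Theorem 5.1). The set $F\times\{0\}\subset\mathbb R^{n+3}$ has a description satisfying (C.Q) exactly when small balls of $F$ contract inside proportionally larger balls of $F$. The same holds for the local Polyak–Łojasiewicz inequality in the class $C^{1,1}$. When the condition fails, no Lipschitz lifting of $F$ is qualified, however many variables are used. As a consequence, the existence of a qualified description is undecidable for compact semialgebraic subsets of $\mathbb R^{12}$.

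Section 2 fixes the notation and states the published theorems that we use. Section 3 proves necessity and shows that auxiliary variables can be indispensable. Sections 4 and 5 prove sufficiency, and Section 6 returns to $(\mathcal P)$. Our approach is to start from a regularized squared distance and to locate its almost critical points at finitely many scales along lower-dimensional graphs. At each scale we magnify, cancel the critical points of the limit by the h-cobordism theorem, and transplant the correction. A topological precedent, without gradient bounds, is Quinn's construction of mapping cylinder neighborhoods [18].

## 2. Definitions and notations

We write $\mathbb B(x,r)$ for a closed ball and $d_S$ for the distance to $S$, with $d_\emptyset=+\infty$. The relation $a\asymp b$ means $a/C\le b\le Ca$ for a constant $C$. A function is $C^{1,1}$ if its gradient is globally Lipschitz. The Clarke subdifferential and directional derivative are $\partial^ch$ and $h^0$ [2], and $\partial_\epsilon$ is the $\epsilon$-subdifferential of convex analysis. The set $F$ is always nonempty and compact.

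A locally Lipschitz function $h:\mathbb R^n\to\mathbb R$ is *qualified for $F$* if $F=\{h\le0\}$ and there are $c>0$ and an open set $U\supset F$ such that

$$|x^*|\ge c,\qquad\forall x\in U\setminus F,\quad\forall x^*\in\partial^ch(x).$$

We add the word *globally* when $U$ is the whole space. The set $F$ is *WDC* if some DC-function is qualified for it. Since $\partial^c(h_2-h_1)\subset\partial h_2-\partial h_1$, condition (C.Q) implies that $F$ is WDC.

The set $F$ is *linearly locally contractible* (LLC) if there are $\Lambda_0\ge1$ and $r_0>0$ such that $F\cap\mathbb B(a,r)$ is contractible in $F\cap\mathbb B(a,\Lambda_0r)$ for all $a\in F$ and $0<r<r_0$. Polyhedra are LLC. The union of two externally tangent discs is not.

A *lifting* of $F$ is a compact set $\tilde F\subset\mathbb R^N$ with Lipschitz maps $\iota:F\to\tilde F$ and $\pi:\tilde F\to F$ such that $\pi\circ\iota=\mathrm{id}$. The construction of [11] is an example, with $\iota(x)=(x,h_2(x))$.

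We fix an o-minimal structure on the real field, and *definable* refers to it. The reader may read "semialgebraic" throughout. We use $C^k$ cell decomposition, definable choice, triangulation and Hardt triviality freely [3]. A set of negative dimension is empty.

An *$M$-cell* in $\mathbb R^n$ is a set $\{(x',x_n):x'\in\Omega',\ \alpha(x')<x_n<\beta(x')\}$. Here $\Omega'$ is an $M$-cell in $\mathbb R^{n-1}$ (a point if $n=1$), and $\alpha<\beta$ are definable $C^1$ functions with partial derivatives bounded by $M$. The inner distance of an $M$-cell is at most $C(n,M)$ times the Euclidean distance.

**Theorem 2.1** ([10], [14]). (i) *There is $M=M(n)$ such that every bounded open definable subset of $\mathbb R^n$ is, up to a set of dimension $<n$, a finite union of sets that are $M$-cells after a permutation of the coordinates.*

(ii) *A definable subset of $\mathbb R^{j+m}$ of dimension $\le j$ is covered by finitely many graphs of Lipschitz definable maps $\mathbb R^j\to\mathbb R^m$, each in suitable orthonormal coordinates.*

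Part (i) holds over every real closed field, and therefore uniformly in definable families.

**Theorem 2.2** ([4]). *Let $S_k\subset\mathbb R^N$ be closed sets of dimension $\le q$ from one definable family. If $d_{S_k}\to d_E$ locally uniformly, with $E$ closed and nonempty, then $E$ is definable and $\dim E\le q$.*

This is the theorem on Hausdorff limits, applied in the one-point compactification. Applied to graphs, it shows that a locally uniform limit of continuous functions from a definable family is definable.

**Theorem 2.3** (relative h-cobordism theorem; [20, Section 3], [13]). *Let $W_0$ be a compact $m$-manifold with corners whose boundary consists of a bottom $A$, a disjoint top $A'$ and a side $\partial A\times[a,b]$. Assume that $H_*(W_0,A;\mathbb Z)=0$, that $m\ge6$, and that $W_0,A,A'$ are simply connected. Then a given product structure near the side extends to a diffeomorphism $A\times[a,b]\to W_0$ which is the identity on the bottom.*

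We use this for $C^1$ manifolds, which carry compatible smooth structures. If $W_0\subset\mathbb R^m$ and $m\le2$, the conclusion follows from $H_*(W_0,A)=0$ alone. Indeed, each component of $W_0$ then meets $A$ in one point, one arc or one circle, and is accordingly a segment, a rectangle or an annulus.

## 3. Necessary conditions associated with (C.Q)

We begin with a standard deformation lemma (compare [17]).

**Lemma 3.1.** *Let $h$ be qualified for $F\subset\mathbb R^n$, with constant $c$. There are a neighborhood $V$ of $F$ and a homotopy $\Theta:V\times[0,1]\to\mathbb R^n$, starting at the identity and fixing $F$, such that for $x\in V\setminus F$*

$$h(\Theta(x,\sigma))=(1-\sigma)h(x),\qquad|\Theta(x,\sigma)-x|\le2h(x)/c.$$

*In particular, $h\asymp d_F$ at the infeasible points near $F$. If $h$ is globally qualified, we can take $V=\mathbb R^n$.*

*Proof.* At each $x\in U\setminus F$, separation gives a unit vector $v$ with $h^0(x;v)\le-c$. The function $h^0$ is upper semicontinuous in $x$ and sublinear in $v$. So a partition of unity gives a smooth field $Y$ on $U\setminus F$ with $|Y|\le1$ and $h^0(x;Y(x))\le-c/2$.

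The trajectory from $x$ has length at most $2h(x)/c$. If $\mathbb B(x,2h(x)/c)\subset U$, it therefore converges to a point of $F$. Let $\Theta(x,\sigma)$ be its point at level $(1-\sigma)h(x)$. This is continuous for $x\notin F$ and $\sigma<1$, because $h$ decreases strictly. Continuity elsewhere follows from $|\Theta(x,1)-\Theta(x,\sigma)|\le2(1-\sigma)h(x)/c$. $\square$

**Proposition 3.1.** *If some lifting of $F$ has a qualified function, then $F$ is LLC. If the function is globally qualified, then $F$ is also contractible.*

*Proof.* Apply Lemma 3.1 to $\tilde F$. The retraction $R=\Theta(\cdot,1)$ satisfies $|R(z)-z|\le Cd_{\tilde F}(z)$ near $\tilde F$. For $a\in F$ and small $r$, the map

$$(x,t)\longmapsto\pi\big(R((1-t)\iota(x)+t\iota(a))\big)$$

contracts $F\cap\mathbb B(a,r)$ inside $F\cap\mathbb B(a,\Lambda_0r)$, with $\Lambda_0$ independent of $a$ and $r$. In the global case it contracts all of $F$. $\square$

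Without auxiliary variables the converse is false. The device of a rapidly shrinking knot comes from the Lipschitz geometry of surface germs (see [1]).

**Proposition 3.2.** *For every $n\ge4$ there is a compact semialgebraic subset of $\mathbb R^n$ which is bi-Lipschitz homeomorphic to a cube, hence LLC, and has no qualified function.*

*Proof.* Let $k:\mathbb R\to\mathbb R^3$ be a piecewise linear embedding, with $k(u)=(u,0,0)$ for $|u|\ge1$, whose image $K$ is a long trefoil knot. Let $F\subset\mathbb R^4$ be the image of $[-1,1]\times[0,1]$ under

$$(u,t)\longmapsto(t^2k(u/t^2),t),$$

extended continuously to $t=0$. This map is Lipschitz because $k'(v)$ and $k(v)-vk'(v)$ are bounded. It preserves $t$ and is uniformly bi-Lipschitz in $u$, so it is bi-Lipschitz.

Suppose that $h$ is qualified for $F$. Put $F_t=t^{-2}(F-(0,t))$ and $h_t(z)=t^{-2}h((0,t)+t^2z)$. As $t\downarrow0$, we have $d_{F_t}\to d_E$ locally uniformly, where $E=K\times\mathbb R$.

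Take a loop in $(\mathbb R^3\setminus K)\times\{0\}$, then a small $\epsilon>0$, and then a small $t$. Lemma 3.1 pushes the loop down to the level $h_t=\epsilon$, inside a ball independent of $\epsilon$ and $t$. Since $h_t\asymp d_{F_t}$ off $F_t$ in that ball, the homotopy avoids $E$ and ends within $C\epsilon$ of $E$.

Projecting to $\mathbb R^3$, we see that every loop in $\mathbb R^3\setminus K$ is freely homotopic to a loop in a deleted tubular neighborhood of $K$. So every element of the knot group is conjugate to a power of the meridian. Commutators have linking number zero with $K$, so they are all trivial. This is false for the trefoil group.

For $n>4$, the same argument applies to $F\times[-1,1]^{n-4}$. $\square$

## 4. Auxiliary lemmas

The first lemma is the regularization of Lasry and Lions [12].

**Lemma 4.1.** *Let $S\subset\mathbb R^N$ be nonempty, closed and definable. The definable function*

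$$\varrho_S(x)=\sup_y\{d_S(y)^2-2|x-y|^2\}$$

*is $C^{1,1}$ and satisfies $d_S^2\le\varrho_S\le2d_S^2$. If $S$ is compact, then $|\nabla\varrho_S(x)|\ge|x|$ for large $|x|$.*

*Proof.* The bounds follow from the choice $y=x$ and from $d_S(y)^2\le2d_S(x)^2+2|x-y|^2$. The function $\varrho_S+2|\cdot|^2$ is a supremum of affine functions, so it is convex. The function

$$\varrho_S(x)-2|x|^2=\sup_y\{d_S(y)^2-|y|^2-|y-2x|^2\}$$

is concave, since the expression in braces is jointly concave. Hence $\varrho_S$ is $C^{1,1}$.

If $S$ is compact, the upper bound and the choice $y=2x$ give $R^{-2}\varrho_S(Rx)\to2|x|^2$ locally uniformly as $R\to\infty$. The gradients are uniformly Lipschitz, so they converge too. $\square$

The next lemma will convert a definable constraint into a DC-constraint. We include a proof for lack of a published reference.

**Lemma 4.2.** *Fix a definable family of $L$-Lipschitz functions on $\mathbb R^n$ and a ball $\mathbb B$. There is $C$ such that every member $f$ of the family coincides on $\mathbb B$ with a difference of two $C$-Lipschitz convex functions on $\mathbb R^n$.*

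*Proof.* We use induction on $n$, the case $n=0$ being trivial. All constructions and constants below are uniform in the family.

By compactness, there is a finite list of bases of unit vectors such that, for each symmetric form $H$, all vectors $e$ of some listed basis satisfy $|H(e,e)|\ge\|H\|/2$. Partition the set where $f$ is $C^2$ according to the basis that suits $D^2f$, and according to whether $D^2f=0$. Apply Theorem 2.1(i) in that basis.

Then $\mathbb B$ is covered by the closures of finitely many cells $\Omega=\{x'\in\Omega',\ \alpha<x_n<\beta\}$. On each of them either $f$ is affine, or $\varphi=\partial_nf$ satisfies $\partial_n\varphi\ne0$ and $|\partial_i\varphi|\le2|\partial_n\varphi|$ for all $i$. In the second case we may assume $\partial_n\varphi>0$. Put

$$\theta_t(x')=\sup\big(\{\alpha(x')\}\cup\{x_n\in(\alpha(x'),\beta(x')):\varphi(x',x_n)\le t\}\big).$$

This function is continuous. Where it differs from $\alpha$ and $\beta$, its partial derivatives are bounded by $2$, by the implicit function theorem. Thus $\alpha$ and the $\theta_t$ are uniformly Lipschitz on $\Omega'$, and McShane's formula extends them definably to $\mathbb R^{n-1}$. Integrating $\varphi+L=\int_{-L}^L1_{\{\varphi>t\}}\,dt$ in $x_n$ gives, on $\Omega$,

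$$f(x)=f(x',\alpha(x'))-L(x_n-\alpha(x'))+\int_{-L}^L(x_n-\theta_t(x'))_+\,dt.\tag{4.1}$$

The induction hypothesis applies to $\alpha$, to $f(\cdot,\alpha(\cdot))$ and to the $\theta_t$. If $\theta_t=p-q$ with $p,q$ convex, then $(x_n-\theta_t)_+=\max(x_n+q,p)-p$. Differences of $C$-Lipschitz convex functions form a convex set, closed under pointwise limits by the Arzelà–Ascoli theorem. Taking Riemann sums in (4.1), we see that $f$ agrees on each cell with such a difference.

It remains to glue the pieces, as in [21]. After adding one Lipschitz convex function, $f$ agrees on the closure of the $i$-th cell with a Lipschitz convex function $p_i$. Along a segment the index changes finitely often. Near a change from $i$ to $k$, we have $f+\max(p_i,p_k)\ge p_i+p_k$, with equality at the point of change. Hence $f+\sum_{i<k}\max(p_i,p_k)$ is convex on $\mathbb B$. It extends to a convex function on $\mathbb R^n$ with the same Lipschitz constant. $\square$

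The following limit argument is classical (compare [15]).

**Lemma 4.3.** *Let $F$ be definable and LLC, and let $F_k=(F-a_k)/r_k$ with $r_k\to0$. If $d_{F_k}\to d_E$ locally uniformly, with $E$ closed and nonempty, then $E$ is definable and contractible, and $\dim E\le\dim F$.*

*Proof.* By Theorem 2.2, only contractibility needs proof. Being closed and definable, $E$ is triangulable and is a retract of an open neighborhood.

Let $\alpha:S^q\to E$ be continuous and let $0<\epsilon<1$. Triangulate $S^q$ so that the images of the simplices have diameter less than $\epsilon$. For large $k$, send each vertex to a point of $F_k$ within $\epsilon$ of its image. The LLC property extends this map over the successive skeleta to a map $\alpha_k:S^q\to F_k$ with $|\alpha_k-\alpha|\le C(\Lambda_0,q)\epsilon$. It also shows that $\alpha_k$ is null-homotopic in $F_k\cap\mathbb B(0,R)$, with $R$ independent of $\epsilon$ and of large $k$.

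For small $\epsilon$ and large $k$, this null-homotopy and the linear homotopy from $\alpha$ to $\alpha_k$ lie in the neighborhood that retracts onto $E$. So $\alpha$ is null-homotopic in $E$, for every $q\ge0$. Whitehead's theorem completes the proof. $\square$

**Lemma 4.4.** *Let $E\subset\mathbb R^m$ be closed, definable and contractible. Assume that $m\le2$, or that $m\ge6$ and $\dim E\le m-3$. Let $G\asymp d_E^2$ be a definable $C^1$ function with $|\nabla G|\ge c\,d_E$ outside a compact set $K\subset M:=\mathbb R^m\setminus E$, where $c>0$. Then there is a semialgebraic $C^2$ function $u$, with compact support in $M$, such that*

$$G+u>0\quad\text{and}\quad\nabla(G+u)\ne0\qquad\text{on }M.$$

*Proof.* We may assume $M\neq\emptyset$. Put $f=\sqrt G$, so that $|\nabla f|$ is bounded below on $M\setminus K$. Choose on $M\setminus K$ a bounded smooth field along which the derivative of $f$ has a positive lower bound, and parametrize its trajectories by the value of $f$. This gives a $C^1$ flow of bounded speed. A trajectory can end only by approaching $K$ or $E$.

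Choose $0<a<b$ with $K\subset\{a<f<b\}$, and put

$$W=f^{-1}([a,b]),\qquad M_a=f^{-1}(a),\qquad M_b=f^{-1}(b).$$

The flow deformation retracts $\{f\le a\}$ and $\{f<a\}$ onto $E$, as in Lemma 3.1. It also deformation retracts $\mathbb R^m$ onto $\{f\le b\}$, and $M$ onto $W$. By excision,

$$H_*(W,M_a)=H_*(\{f\le b\},\{f\le a\})=0.$$

Suppose that $m\ge6$. By general position, removing $E$ from a simply connected open set leaves it simply connected. This applies to $M\simeq W$, to $\{0<f<a\}\simeq M_a$, and to $O=M\setminus\mathbb B(0,R)$. For large $R$, every point of $O$ flows up or down to the level $b$ without meeting $K$, because the speed is bounded. The resulting map $O\to M_b$ has a right inverse, obtained by flowing up to a high level. Thus $W$, $M_a$ and $M_b$ are all simply connected.

We now reduce to a compact cobordism, for either range of $m$. Put $A=M_a\cap\mathbb B(0,R)$, with $R$ large. Since $M_a$ is definable, $A$ is a $C^1$ manifold with boundary, and $\overline{M_a\setminus A}$ is homeomorphic to $\partial A\times[0,\infty)$. The flow embeds $\overline{M_a\setminus A}\times[a,b]$ in $W$. The closure $W_0$ of the remainder of $W$ is compact, again because the speed is bounded. With $A'=W_0\cap M_b$, the triple $(W_0,A,A')$ is a deformation retract of $(W,M_a,M_b)$.

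By Theorem 2.3 and the comment following it, $W_0\cong A\times[a,b]$, compatibly with the flow near the side. Replace $f$ on $W_0$ by the second coordinate of this product. The new function $\tilde f$ is positive and locally Lipschitz on $M$. Off $M_a\cup M_b$ it is $C^1$ with nonzero gradient. On $M_a\cup M_b$ its two one-sided gradients are positive multiples of $\nabla f$. Hence $0\notin\partial^c(\tilde f^2)$ on $M$.

The function $\tilde f^2-G$ has compact support in $M$. Since $\partial^c(\tilde f^2)$ is convex-valued and upper semicontinuous, a sufficiently fine mollification $u_0$ of $\tilde f^2-G$ satisfies $G+u_0>0$ and $\nabla(G+u_0)\ne0$ on $M$. To obtain $u$, approximate $u_0$ in $C^1$ on a large ball by a polynomial, and multiply by a fixed semialgebraic $C^2$ cutoff which equals $1$ on the support of $u_0$ and has compact support in $M$. $\square$

## 5. Sufficient conditions associated with (C.Q)

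Let $F\subset\mathbb R^N$ be definable and put $d=d_F$. Denote by $\mathcal G$ the set of definable $C^{1,1}$ functions $g$ on $\mathbb R^N$ with $g\asymp d^2$. For a definable set $S$, put $\delta_S=\min(1,d_S)$. We say that $g\in\mathcal G$ is *regular off $S$* if there is $c_0\in(0,1)$ such that

$$d(x)\le c_0\,\delta_S(x)\ \Longrightarrow\ |\nabla g(x)|\ge c_0\,d(x).\tag{5.1}$$

This property persists when $S$ is enlarged. Every $g\in\mathcal G$ is regular off the boundary of $F$, since the premise then forces $x\in F$. Our aim is to reach $S=\emptyset$.

**Proposition 5.1.** *Let $F\subset\mathbb R^N$ be definable and LLC, and let $N=j+m$ with $j\ge0$ and $m\ge1$. Assume that $j=0$, or that $m\le2$, or that $m\ge6$ and $\dim F\le N-3$. If $g\in\mathcal G$ is regular off a definable set of dimension $\le j$, then some $\tilde g\in\mathcal G$, equal to $g$ outside a bounded set, is regular off a definable set of dimension $<j$.*

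*Proof.* By Theorem 2.1(ii), $g$ is regular off a finite union of Lipschitz graphs. We remove them one at a time. So assume (5.1) for $S=\Gamma\cup T$, where $T$ is definable and

$$\Gamma=P(\mathbb R^j),\qquad P(s)=(s,\gamma(s)),$$

with $\gamma$ Lipschitz and definable. It suffices to find $\tilde g$ regular off $T\cup P(Z)$, with $Z$ definable and $\dim Z<j$. We write points as $x=P(s)+(0,w)$, so that $|w|\asymp d_\Gamma(x)$.

*Step 1. The almost critical points occur at finitely many scales.* For $0<c\le c_0$, put

$$\mathcal B=\{x:\ 0<d(x)\le c_0\delta_T(x),\ \ |\nabla g(x)|<c\,d(x)\}.$$

By (5.1), $d>c_0d_\Gamma$ on $\mathcal B$. So there is $C_1$, independent of $c$, with

$$|w|\le C_1d(x)\qquad\text{on }\mathcal B.\tag{5.2}$$

Choose $\kappa$ with $d/\kappa\le\sqrt g\le\kappa d$, and fix $c\le c_0$ such that $2c\kappa^2\sqrt m\,C_1\le1$.

Let $\Sigma(s)\subset(0,1]$ be the set of values of $d$ at the points of $\mathcal B$ over $s$. For $t\in\Sigma(s)$, choose definably such a point $x(s,t)$ with $d(x(s,t))=t$. Decompose $\{(s,t):t\in\Sigma(s)\}$ into cells along whose fibers $t\mapsto x(s,t)$ is $C^1$ with monotone coordinates.

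If $t<t'$ lie in one fiber of one cell, the arc from $x(s,t)$ to $x(s,t')$ has length at most $2\sqrt m\,C_1t'$, by (5.2). Along it $|\nabla\sqrt g|\le c\kappa/2$. Therefore

$$t'/\kappa-\kappa t\le c\kappa\sqrt m\,C_1t'\le t'/(2\kappa),$$

that is, $t'\le2\kappa^2t$. So over each cell of the base there are finitely many definable functions $r(s)\in\Sigma(s)$ such that every element of $\Sigma(s)$ is within a factor $2\kappa^2$ of one of them. We call these functions *scales*.

*Step 2. Small scales vary slowly.* Call an ultrafilter $p$ on $\mathbb R^j$ *generic* if it contains no definable set of dimension $<j$. Fix such a $p$. In Steps 2 and 3, limits are taken along $p$, and "for almost all $s$" means on a set belonging to $p$. Definable functions are $C^2$ near almost all $s$.

One cell of the base belongs to $p$. Among its scales, keep one from each class of scales whose ratios have finite nonzero limits. The ratio of two remaining scales tends to $0$ or $\infty$, and for some constant $\Lambda$

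$$\Sigma(s)\subset\bigcup_r\,[r(s)/\Lambda,\ \Lambda r(s)]\qquad\text{for almost all }s.\tag{5.3}$$

Call a scale $r$ *small* if, for every $\epsilon>0$ and every definable $Z\subset\mathbb R^j$ of dimension $<j$,

$$r(s)\le\epsilon\,\delta_{T\cup P(Z)}(P(s))\qquad\text{for almost all }s.$$

If $j=0$, no scale is small. A small scale $r$ tends to $0$. Taking for $Z$ the boundary of $\Omega$, we also obtain:

$(*)$ If $\Omega\in p$ is definable and $R>0$, then $\mathbb B(s,Rr(s))\subset\Omega$ for almost all $s$.

It follows that $\nabla r\to0$. Otherwise, for some $i$, some sign and some $\epsilon>0$, we would have $r>0$ and $\pm\partial_ir\ge\epsilon$ on a ball $\mathbb B(s,2r(s)/\epsilon)$, which is impossible.

Likewise, $r\nabla\tau\to0$ for every definable $\tau$ that is bounded on a set of $p$. Otherwise, for some $\epsilon>0$ and every $R$, there would be a ball $\mathbb B(s,Rr(s))$ inside that set on which $\pm r\partial_i\tau\ge\epsilon$ and $|\nabla r|\le1/R$. On it $r\le2r(s)$, so $\tau$ would vary by at least $R\epsilon/2$. Applying this to the entries of $\nabla r$ and $D\gamma$, we get

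$$\nabla r\to0,\qquad rD^2r\to0,\qquad rD^2\gamma\to0.\tag{5.4}$$

*Step 3. Magnification at a small scale.* For a small scale $r$, put

$$g^s(z)=r(s)^{-2}g(P(s)+r(s)z),\qquad d^s(z)=r(s)^{-1}d(P(s)+r(s)z).$$

Since $r(s)\in\Sigma(s)$, (5.2) gives $d^s(0)\le1+C_1$. By the Arzelà–Ascoli theorem, $d^s\to d_E$ locally uniformly, for a nonempty closed set $E$, and $g^s\to G\asymp d_E^2$ locally in $C^1$. These are also limits along a sequence on which $r\to0$. So $G$ is definable by Theorem 2.2, and Lemma 4.3 applies to $E$.

Let $J=\lim D\gamma$. We claim that

$$G(z+(v,Jv))=G(z),\qquad\forall z\in\mathbb R^N,\quad\forall v\in\mathbb R^j.\tag{5.5}$$

Fix $z$, $v$ and a small $\epsilon>0$. The conditions $|g^s(z)-G(z)|<\epsilon$, $\|D\gamma-J\|<\epsilon$ and $|\nabla r|<\epsilon$ hold on a definable set of $p$. By $(*)$, for almost all $s$ they hold on the segment from $s$ to $s'=s+r(s)v$. Then

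$$r(s')=r(s)(1+O(\epsilon)),\qquad P(s')=P(s)+r(s)\big((v,Jv)+O(\epsilon)\big).$$

Hence $g^s(z+(v,Jv))=g^{s'}(z)+O(\epsilon)=G(z)+O(\epsilon)$, which proves (5.5).

Put $G_0(w)=G(0,w)$ and $E_0=G_0^{-1}(0)$. By (5.5), $E$ is linearly isomorphic to $\mathbb R^j\times E_0$. So $E_0$ is contractible and $\dim E_0\le\dim F-j$. Moreover, $d_{E_0}(w)\asymp d_E(0,w)$ and $|\nabla G_0(w)|\asymp|\nabla G(0,w)|$. Consider the compact set

$$K=\{w:\ (2\Lambda)^{-1}\le d_E(0,w)\le2\Lambda,\ \ |w|\le C_1\Lambda\}.$$

Let $w\notin K\cup E_0$ and $x_s=P(s)+(0,r(s)w)$. By (5.2), (5.3) and the separation of the scales, $x_s\notin\mathcal B$ for almost all $s$. Since $r$ is small, $0<d(x_s)\le c_0\delta_T(x_s)$ for almost all $s$. Hence $|\nabla g(x_s)|\ge c\,d(x_s)$, and in the limit $|\nabla G(0,w)|\ge c\,d_E(0,w)$.

Thus Lemma 4.4 applies to $G_0$ and gives a function $u_r$. Choose a compact semialgebraic set $K_r\subset\mathbb R^m\setminus E_0$ containing $K$ and the support of $u_r$.

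Do this for every small scale. Then there are $\eta>0$ and a definable set $Z_p$ of dimension $<j$ such that the following hold for almost all $s$.

(a) For each small $r$, the functions $r$ and $\gamma$ are $C^2$ near $s$, and $|\nabla r|+r\|D^2r\|+r\|D^2\gamma\|\le1$.

(b) For each small $r$ and each $w\in K_r$, we have $\eta\le d^s(0,w)\le1/\eta$, and the three numbers
$$g^s(0,w),\qquad g^s(0,w)+u_r(w),\qquad|\nabla_w(g^s(0,w)+u_r(w))|$$
are at least $\eta$. The sets $r(s)K_r$ are pairwise disjoint.

(c) If $x=P(s)+(0,w)\in\mathcal B$, then either $w\in r(s)K_r$ for a small $r$, or $d(x)\ge\eta\,\delta_{T\cup P(Z_p)}(P(s))$.

Indeed, (a) follows from (5.4), and (b) from $C^1$ convergence and the separation of the scales. For (c), use (5.3) to find a scale within a factor $\Lambda$ of $d(x)$. If that scale is small, (5.2) and the uniform convergence of $d^s$ give $w/r(s)\in K$. If it is not small, the definition of smallness gives the second alternative.

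Conditions (a)–(c) are definable in $s$, so they hold on an open definable set $\Omega_p\in p$.

*Step 4. Assembling the corrections.* Finitely many of the sets $\Omega_p$ cover $\mathbb R^j$ up to a set of dimension $<j$. Otherwise their complements, together with the complements of all definable sets of dimension $<j$, would lie in one generic ultrafilter $p$, contradicting $\Omega_p\in p$.

Shrinking them, we get disjoint open definable sets $\Omega_\nu\subset\Omega_{p_\nu}$ such that $Z=\mathbb R^j\setminus\bigcup\Omega_\nu$ has dimension $<j$ and contains every $Z_{p_\nu}$. If $j\ge1$, we also arrange that $Z\ne\emptyset$. We use one $\eta$ for all $\nu$.

Let $\psi:\mathbb R\to[0,1]$ be semialgebraic and $C^2$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For each $\nu$ and each small scale $r$ of $p_\nu$, define

$$U_{\nu,r}(x)=\psi\!\left(\frac{\varrho_Z(s)}{r(s)^2}\right)r(s)^2\,u_r\!\left(\frac w{r(s)}\right)\quad\text{if }s\in\Omega_\nu,$$

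and $U_{\nu,r}(x)=0$ otherwise. By (a), Lemma 4.1 and the chain rule, over $\Omega_\nu$ we have $|U_{\nu,r}|\le Cr^2$ and $|\nabla U_{\nu,r}|\le Cr$, and $\nabla U_{\nu,r}$ is locally $C$-Lipschitz. Where the cutoff is nonzero, $r^2\le2d_Z^2$. So $|U_{\nu,r}|\le Cd_Z(s)^2$ and $|\nabla U_{\nu,r}|\le Cd_Z(s)$, and $U_{\nu,r}$ is $C^{1,1}$ on $\mathbb R^N$.

This function and its gradient vanish outside the *tube* $\{s\in\Omega_\nu,\ w\in r(s)K_r\}$. By (b), the tubes are disjoint and $d\asymp r$ on each of them. In particular, they are bounded. Put

$$\tilde g=g+\sum_{\nu,r}U_{\nu,r}.$$

On a tube, $\tilde g/r^2$ is a convex combination of $g^s$ and $g^s+u_r$, so it is at least $\eta$. Hence $\tilde g\in\mathcal G$.

Finally, let $\delta=\delta_{T\cup P(Z)}$ and suppose that $0<d(x)\le c'\delta(x)$, with $c'\le c_0$ small. If $x$ lies neither in $\mathcal B$ nor in a tube, then $|\nabla\tilde g(x)|=|\nabla g(x)|\ge c\,d(x)$. Otherwise $|w|\le C_2d(x)$, with $C_2$ independent of $c'$, and so

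$$\delta(P(s))\ge\delta(x)-|w|\ge d(x)/(2c').$$

In particular $s\notin Z$. If $2c'<\eta$, the second alternative in (c) is excluded, so $x$ lies in a tube. Its scale satisfies

$$r(s)\le d(x)/\eta\le2c'\delta(P(s))/\eta\le Cc'd_Z(s).$$

For small $c'$ the cutoff therefore equals $1$ at $s$, and (b) gives $|\nabla\tilde g(x)|\ge\eta r(s)\ge\eta^2d(x)$. Thus $\tilde g$ is regular off $T\cup P(Z)$. $\square$

We can now prove the main result.

**Theorem 5.1.** *Let $F\subset\mathbb R^n$ be nonempty, compact and definable, and put $\hat F=F\times\{0\}\subset\mathbb R^{n+3}$. The following are equivalent.*

(i) *$F$ is linearly locally contractible.*

(ii) *$\hat F$ is the zero set of a nonnegative $C^{1,1}$ function $g$ with $|\nabla g|^2\ge\mu g$ near $\hat F$, for some $\mu>0$.*

(iii) *$\hat F=\{h_1-h_2\ge0\}$ for finite convex functions $h_1,h_2$ satisfying* (C.Q).

(iv) *$\hat F$ is WDC.*

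(v) *Some lifting of $F$ has a qualified function.*

*In* (ii), *$g$ can be taken definable. In* (iii), *$h_1$ and $h_2$ can be taken strongly convex and $C^\infty$ off $\hat F$, with $h_2-h_1\asymp d_{\hat F}$. The inequalities in* (ii), (iii) *and* (v) *can be made to hold on the whole space if and only if $F$ is LLC and contractible.*

*If $n\le3$ or $\dim F\le n-6$, then* (i)–(v) *remain equivalent with $\hat F=F\subset\mathbb R^n$.*

*Proof.* The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(v) are clear. A nonnegative $C^{1,1}$ function satisfies $|\nabla g|^2\le Cg$. So under (ii), $\sqrt g$ is Lipschitz and qualified, which gives (v). Proposition 3.1 gives (v)$\Rightarrow$(i), and also the necessity of contractibility in the global case.

(i)$\Rightarrow$(ii). The function $\varrho_F$ is regular off the boundary of $F$, which has dimension at most $n-1$. Apply Proposition 5.1 with $m=1$ and then, if $n\ge2$, with $m=2$. We obtain $g_0$ regular off a set $S$ of dimension at most $n-3$.

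Since $\delta_{S\times\{0\}}(x,y)\le\delta_S(x)+|y|$, the function $g_0(x)+|y|^2$ is regular off $S\times\{0\}$ for the set $\hat F$. Now $N=n+3$ and $\dim\hat F\le N-3$, and every $j\le n-3$ gives $m\ge6$. So we can apply Proposition 5.1 for $j=n-3,\dots,0$. The result is a definable $C^{1,1}$ function $g\asymp d^2$, where $d=d_{\hat F}$, with

$$|\nabla g|\ge c\,d\qquad\text{near }\hat F.\tag{5.6}$$

If $n\le3$, at most the step $j=0$ remains after the construction of $g_0$, and it needs no additional variables. If $\dim F\le n-6$, we start from $\varrho_F$ with $j=\dim F$, and every step has $m\ge6$ already in $\mathbb R^n$.

Suppose that $F$ is also contractible. The gradient of $g$ differs from that of $\varrho_F(x)+|y|^2$ by a bounded amount. By Lemma 4.1, the inequality (5.6) therefore holds outside a compact subset of the complement of $\hat F$. If $n\ge3$, Lemma 4.4 with $E=\hat F$ makes it hold everywhere. If $n\le2$, apply that lemma to $g_0$ before adding the variables.

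(i)$\Rightarrow$(iii). With $g$ as above, $h=\sqrt g$ is Lipschitz and definable, and $\nabla h$ is $C/d(z)$-Lipschitz on $\mathbb B(z,d(z)/2)$. Apply Lemma 4.2 on a large ball, and use this last bound away from $\hat F$. We get a Lipschitz convex function $\phi$ such that $h+\phi+C|\cdot|^2$ is convex on the whole space.

Choose a smooth function $\varepsilon\ge0$, vanishing exactly on $\hat F$, whose first and second derivatives are bounded by a small number $\eta$. Then $\varepsilon\le\eta d$. Let $\chi$ be a smooth probability density supported in the unit ball, and put

$$q^\sharp(z)=\int q(z+\varepsilon(z)v)\chi(v)\,dv$$

for a Lipschitz function $q$. This is $C^\infty$ off $\hat F$. The maps $z\mapsto z+\varepsilon(z)v$ have uniformly bounded first and second derivatives, so $q^\sharp$ is semiconvex whenever $q$ is. For large $C'$, the functions

$$h_1=\phi^\sharp+C'|\cdot|^2,\qquad h_2=(h+\phi)^\sharp+C'|\cdot|^2$$

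are therefore strongly convex. Moreover, $h_2-h_1=h^\sharp\asymp d$, and $|\nabla h^\sharp-\nabla h|\le C\eta$ off $\hat F$. For small $\eta$, (C.Q) follows wherever (5.6) holds. $\square$

Whether a given semialgebraic constraint with rational data satisfies (C.Q) can be decided by quantifier elimination. The existence of a qualified description cannot.

**Corollary 5.1.** *No algorithm decides whether a compact semialgebraic subset of $\mathbb R^{12}$, given with rational coefficients, has a description satisfying* (C.Q), *or whether it is WDC.*

*Proof.* Contractibility of finite simplicial complexes $Q$ of dimension at most $5$ is undecidable, by a theorem of Novikov (see the appendix of [22]). Realize $Q$ in $\mathbb R^{11}$ with rational vertices on the moment curve, and put

$$F_Q=\{(t^2z,t):z\in Q,\ 0\le t\le1\}.$$

Since $\dim F_Q\le12-6$, it suffices by Theorem 5.1 to show that $F_Q$ is LLC exactly when $Q$ is contractible.

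The sets $t^{-2}(F_Q-(0,t))$ converge to $Q\times\mathbb R$, so Lemma 4.3 gives one direction. Conversely, a contractible $Q$ is a piecewise linear retract of a large cube centered at $0$. Composing with the radial retraction onto the cube gives a Lipschitz retraction $R:\mathbb R^{11}\to Q$ for which $R(z)-DR(z)z$ is bounded. Then $(z,t)\mapsto(t^2R(z/t^2),t)$ extends to a Lipschitz retraction of the convex set $\mathbb R^{11}\times[0,1]$ onto $F_Q$. Hence $F_Q$ is LLC. $\square$

**Remark 5.1.** Proposition 3.2 shows that the number three in Theorem 5.1 cannot be replaced by zero when $n\ge4$. We do not determine whether one or two auxiliary variables always suffice.

## 6. Optimality conditions associated with $(\mathcal P)$

Let $F$ be compact, definable and LLC, and take the strongly convex functions $h_1,h_2$ of Theorem 5.1. Fix a bounded open set $U\supset\hat F$ on which (C.Q) holds. None of these depends on the objective. Regard $f_1$ and $f_2$ as functions of $z=(x,y)\in\mathbb R^{n+3}$, and put

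$$\Phi=f_1+\lambda h_2,\qquad\Psi=f_2+\lambda h_1.$$

The $\epsilon$-subdifferential test of Hiriart-Urruty [8], in the local form studied by Dür [5], now certifies feasibility and local optimality together.

**Proposition 6.1.** *For all sufficiently large $\lambda$ and all $z=(x,y)\in U$, we have:*

(i) *If $\partial\Phi(z)\cap\partial\Psi(z)\ne\emptyset$, then $x\in F$ and $y=0$.*

(ii) *The point $x$ is a local minimum of $(\mathcal P)$ and $y=0$ if and only if there is $\bar\epsilon>0$ such that*

$$\partial_\epsilon\Psi(z)\subset\partial_\epsilon\Phi(z),\qquad\forall\epsilon\in[0,\bar\epsilon].\tag{6.1}$$

*In particular, $\partial f_2(z)+\lambda\partial h_1(z)\subset\partial f_1(z)+\lambda\partial h_2(z)$ at every local minimum, with one multiplier $\lambda$ for all of them.*

*Proof.* Let $L$ be a Lipschitz constant of $f_1$ and $f_2$ on a ball containing $U$. A common subgradient at a point of $U\setminus\hat F$ would give $\lambda c\le2L$. This proves (i).

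Take $\lambda$ so large that also $\lambda(h_2-h_1)\ge2Ld_{\hat F}$. By exact penalization [2, Proposition 2.4.3], a local minimum $x$ of $(\mathcal P)$ gives a local minimum $(x,0)$ of $\Phi-\Psi$. Conversely, a local minimum of $\Phi-\Psi$ in $U$ satisfies $\partial\Psi\subset\partial\Phi$. It is feasible by (i), and so gives a local minimum of $(\mathcal P)$. It remains to show that (6.1) characterizes the local minima of $\Phi-\Psi$. We may assume $\Phi(z)=\Psi(z)$.

Assume (6.1), and let $\ell$ be an affine function supporting $\Psi$ at a point $z'$ near $z$. Then $\epsilon=\Psi(z)-\ell(z)\le\bar\epsilon$, so (6.1) gives $\ell\le\Phi$. Hence $\Psi(z')\le\Phi(z')$.

Conversely, assume $\Psi\le\Phi$ on $\mathbb B(z,R)$. Let $\ell\le\Psi$ be affine, with $\ell(z)=\Psi(z)-\epsilon$. For $|z'-z|=R$, strong convexity gives a constant $\sigma>0$ such that

$$0\le(\Phi-\ell)\big(\tfrac{z+z'}2\big)\le\tfrac12\big(\epsilon+(\Phi-\ell)(z')\big)-\sigma R^2.$$

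If $\epsilon\le\sigma R^2$, then $(\Phi-\ell)(z')\ge\epsilon=(\Phi-\ell)(z)$. By convexity, $\Phi-\ell\ge0$ outside the ball as well as inside it. This is (6.1). $\square$

**Remark 6.1.** The multiplier rule at feasible points uses only the estimate $h_2-h_1\asymp d_{\hat F}$. It is assertion (i) that needs the geometry of $F$. If, for some description, (i) holds with one $\lambda$ for all linear objectives of norm at most $1$ on the lifted space, then (C.Q) holds with $c=1/\lambda$. So $F$ must be LLC, by Proposition 3.1.

## References

[1] L. Birbrair, M. Brandenbursky and A. Gabrielov, *Lipschitz geometry of surface germs in $\mathbb R^4$: metric knots*, Selecta Math. **29** (2023).

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[4] L. van den Dries, *Limit sets in o-minimal structures*, in: O-minimal Structures (Lisbon, 2003), Cuvillier, Göttingen, 2005.

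[5] M. Dür, *A parametric characterization of local optimality*, Math. Methods Oper. Res. **57** (2003), 101-109.

[6] J. H. G. Fu, D. Pokorný and J. Rataj, *Kinematic formulas for sets defined by differences of convex functions*, Adv. Math. **311** (2017), 796-832.

[7] G. Garrigos, *Square distance functions are Polyak-Łojasiewicz and vice-versa*, preprint, 2023.

[8] J.-B. Hiriart-Urruty, *From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality*, in: Nonsmooth Optimization and Related Topics, Plenum, New York, 1989, 219-239.

[9] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier **48** (1998), 769-783. (The model for the curve argument in Step 1 of Proposition 5.1.)

[10] K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math. **43** (2006), 137-177.

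[11] M. Laghdir, *Optimality conditions in DC-constrained optimization*, Acta Math. Vietnam. **30** (2005), 169-179.

[12] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math. **55** (1986), 257-266.

[13] J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton Univ. Press, 1965.

[14] W. Pawłucki, *Lipschitz cell decomposition in o-minimal structures I*, Illinois J. Math. **52** (2008), 1045-1063.

[15] P. Petersen, *A finiteness theorem for metric spaces*, J. Differential Geom. **31** (1990), 387-395.

[16] D. Pokorný and J. Rataj, *Normal cycles and curvature measures of sets with d.c. boundary*, Adv. Math. **248** (2013), 963-985.

[17] D. Pokorný, J. Rataj and L. Zajíček, *On the structure of WDC sets*, Math. Nachr. **292** (2019), 1595-1626.

[18] F. Quinn, *Ends of maps, I*, Ann. of Math. **110** (1979), 275-331.

[19] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096.

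[20] S. Smale, *On the structure of manifolds*, Amer. J. Math. **84** (1962), 387-399.

[21] L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math. **289** (1989).

[22] M. Tancer, *Recognition of collapsible complexes is NP-complete*, Discrete Comput. Geom. **55** (2016), 21-38.
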